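# Inferring Hub Nodes between Dense Gaussian Graphical Models: A Threshold at $n^{4/3}$ Differential Edges

Claude

*Autonomous unpublished manuscript*

**Abstract:** Direct methods for differential network analysis are meant for two dense networks with a sparse difference. Existing tests for differential edges and hub nodes nevertheless place structural conditions on the individual networks. We remove these conditions and ask how many edges may change before it becomes impossible to tell whether a given node is a hub. We assume only that the two $d\times d$ precision matrices have bounded eigenvalues, and that their difference has $s$ nonzero entries and bounded column $\ell_1$-norms. When $d$ is polynomially larger than the sample size $n$, we show that the weakest detectable edge strength is $n^{-1/2}+s\sqrt{s\wedge d}/n^2$, up to a factor $n^{o(1)}$. In particular, if $d\ge n^{4/3}$, hubs of any fixed strength can be identified until $s$ reaches $n^{4/3}$, and not beyond. The rate is attained in polynomial time. As a by-product, we obtain root-$n$ confidence intervals for an edge between nodes of moderate degree when $s\log^2d=o(n)$, and show that the exponent of $n$ in this condition is optimal.

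*Key words and phrases:* Debiasing; differential network; hub node; minimax lower bound; moment matching.

## 1. Introduction

A Gaussian graphical model represents conditional dependence among $d$ variables by the support of their precision matrix. Given two populations with precision matrices $\Theta_X$ and $\Theta_Y$, the matrix $\Delta=\Theta_Y-\Theta_X$ is called the differential network. Its hubs are the variables whose interactions change most, and locating them is a common goal in genomics and neuroscience (Shojaie, 2021).

There are two main approaches to inference on $\Delta$. The first estimates each network separately and needs both to be sparse (Xia et al., 2015). The second estimates $\Delta$ directly (Zhao et al., 2014). For direct estimation, Zhao et al. (2024) obtained a minimax rate in Frobenius norm when $n\gg s^2\log d$, where $s$ is the number of nonzero entries of $\Delta$. The direct tests of Kim et al. (2021) and Hellstern et al. (2026) use a sparse estimate of a column of an inverse Hessian. The latter authors note that the effect of dense networks on inference is not fully understood, even for independent data.

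Our starting point is the hub test of Zhou, Tan and Lu (henceforth ZTL), which extends the combinatorial inference of Neykov et al. (2019) to differential networks. ZTL work with the class

$$\mathcal U(M,s)=\Big\{\Delta:\ \sum_j\|\Delta_{\bullet j}\|_0\le s,\ \ \|\Delta\|_1\le M\Big\}.$$

This class limits the total change at each node, but not the total change in the network. ZTL stipulate $s<n$, and their theorems require $s\log d=o(\sqrt n)$ and bounded $\|\Theta_X\|_1$ and $\|\Theta_Y\|_1$. The last condition already allows each network to be estimated entrywise on its own (Cai et al., 2011).

We ask how large $s$ can be in this class when nothing is known about the networks except bounds on their eigenvalues. For a signal strength $\beta>0$, let $\deg_\beta(j)$ be the number of entries of $\Delta_{\bullet j}$ of magnitude at least $\beta$. We consider testing an edge, a given node, and the maximum degree:

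$$H_0:\Delta_{12}=0\qquad\text{versus}\qquad H_1:|\Delta_{12}|\ge\beta;\tag{1.1}$$

$$H_0:\|\Delta_{\bullet1}\|_0\le k\qquad\text{versus}\qquad H_1:\deg_\beta(1)>k;\tag{1.2}$$

$$H_0:\max_j\|\Delta_{\bullet j}\|_0\le k\qquad\text{versus}\qquad H_1:\max_j\deg_\beta(j)>k.\tag{1.3}$$

For one network with $s$ nonzero entries per column, the entrywise minimax rate is $n^{-1/2}+s\log d/n$ (Ren et al., 2015). This suggests that root-$n$ inference ends near $s=\sqrt n$ and consistency near $s=n$. The answer here is different. Up to a factor $n^{o(1)}$, the detection boundary for (1.1) and (1.2) is

$$\frac1{\sqrt n}+\frac{s\sqrt{s\wedge d}}{n^2},\tag{1.4}$$

so that, for large $d$, the two thresholds are $s=n$ and $s=n^{4/3}$. The same boundary holds for (1.3) when $k\ge s/n$. For (1.3) with smaller $k$ we prove only the upper bound.

Our main contribution is the lower bound. It rests on an interaction between two kinds of change: strong differential edges conceal a cloud of weak ones, and the cloud in turn conceals an edge at the hub.

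Section 2 reviews the debiased estimator of ZTL. Section 3 presents our method, Section 4 states the results, and Section 5 discusses their limitations. All proofs are in the Supplementary Material.

**Notation:** For a matrix $A$, we write $A_{j\bullet}$ and $A_{\bullet j}$ for its rows and columns. The norms $\|A\|_{\max}$, $\|A\|_{1,1}$, $\|A\|_1$, $\|A\|_2$ and $\|A\|_F$ are the largest absolute entry, the sum of absolute entries, the largest column $\ell_1$-norm, the spectral norm and the Frobenius norm. We write $e_j$ for the $j$th coordinate vector, TV and KL for total variation and Kullback–Leibler divergence, and $\rightsquigarrow$ for convergence in distribution. Positive constants $c,C$ depend only on the fixed parameters $\kappa$, $M$ and $\eta$ below. Finally,

$$\bar s=s\wedge d,\qquad \delta=\sqrt{\log d/n},\qquad \rho=\delta+s\sqrt{\bar s}\,\delta^4 .$$

## 2. A Brief Review on Debiasing a Differential Network

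We observe $2n$ independent samples from each of $N_d(0,\Sigma_X)$ and $N_d(0,\Sigma_Y)$, where $\Sigma_X=\Theta_X^{-1}$ and $\Sigma_Y=\Theta_Y^{-1}$. We divide them into halves $\mathcal D_1$ and $\mathcal D_2$, each with $n$ samples per population. Let $\widehat\Sigma_X,\widehat\Sigma_Y$ be the uncentered sample covariance matrices from $\mathcal D_1$, and put

$$R(A)=\widehat\Sigma_XA\widehat\Sigma_Y-\widehat\Sigma_X+\widehat\Sigma_Y .$$

Since $\Sigma_X\Delta\Sigma_Y=\Sigma_X-\Sigma_Y$, the matrix $R(\Delta)$ has mean zero. Zhao et al. (2014) therefore minimize $\|A\|_{1,1}$ subject to $\|R(A)\|_{\max}\le\lambda$. Up to transposition, ZTL correct the bias of the solution with the map

$$\mathcal T(A)=A-V_XR(A)V_Y^T,\tag{2.1}$$

where $V_X$ and $V_Y$ approximately invert the sample covariance matrices from $\mathcal D_2$.

An approximate inverse fitted on $\mathcal D_2$ remains one on $\mathcal D_1$ if its rows have bounded $\ell_1$-norm. For dense networks that norm can be of order $\sqrt d$. In regression, one can avoid this problem by fitting the inverse on the same sample (Javanmard and Montanari, 2014), because the noise is independent of the design. Here the noise $R(\Delta)$ is itself a function of the design, so another construction is needed.

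## 3. Statistical Inference

### 3.1 Inference on a Single Edge

Suppose that all eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[\kappa^{-1},\kappa]$. Algorithm 1 constructs $V_X$ in one pass over $\mathcal D_2$, without estimating $\Theta_X$. It is an instance of potential-based Blackwell approachability (Cesa-Bianchi and Lugosi, 2006), and its goal resembles multiaccuracy (Hébert-Johnson et al., 2018).

> **Algorithm 1** Construction of the $j$th row of $V_X$.
>
> **Input:** the samples $X_1',\dots,X_n'$ in $\mathcal D_2$, and $S_0=0\in\mathbb R^d$.
>
> **For** $i=1,\dots,n$:
>
> **Step 1:** Compute $p_i=\sinh(\delta S_{i-1})$ coordinatewise.
>
> **Step 2:** Set $w_i=-\kappa p_i/\|p_i\|_2$, with $w_i=0$ if $p_i=0$.
>
> **Step 3:** Set $S_i=S_{i-1}+X_i'X_i'^Tw_i-e_j$.
>
> **Output:** $u_j=n^{-1}\sum_iw_i$.

The rows $v_1,\dots,v_d$ of $V_Y$ are obtained in the same way from the second population. Our initial estimator adds the column constraint of $\mathcal U(M,s)$ to the linear program of Zhao et al. (2014):

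$$\widehat\Delta\in\arg\min\big\{\|A\|_{1,1}:\ A=A^T,\ \|A\|_1\le M,\ \|R(A)\|_{\max}\le\lambda\big\}.\tag{3.1}$$

We set $\widehat\Delta=0$ if the program is infeasible. Let $\widehat\Delta^d=\mathcal T(\widehat\Delta)$, and let $\widetilde\Delta$ keep the entries of $\widehat\Delta^d$ whose magnitude exceeds a threshold $\lambda'$.

For a confidence interval we debias once more, setting $\widetilde\Delta^d=\mathcal T(\widetilde\Delta)$. With $u=u_j$ and $v=v_l$, define

$$\widehat\xi_{jl}^2=(u^T\widehat\Sigma_Xu)(v^T\widehat\Sigma_Yv-\widehat\Delta^d_{ll})+(v^T\widehat\Sigma_Yv)(u^T\widehat\Sigma_Xu+\widehat\Delta^d_{jj})+(u^T\widehat\Sigma_Xv)^2+(u^T\widehat\Sigma_Yv)^2 .$$

The interval is $\widetilde\Delta^d_{jl}\pm\Phi^{-1}(1-\alpha/2)\,\widehat\xi_{jl}/\sqrt n$, where $\Phi$ is the standard normal distribution function.

### 3.2 Inference on Hub Nodes

Following ZTL, we read degrees from a set of rejected edges.

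> **Algorithm 2** Method for testing (1.1)–(1.3).
>
> **Input:** the data, the degree $k$, and tuning parameters $\lambda,\lambda'$.
>
> **Step I:** Compute $V_X,V_Y$ by Algorithm 1 and $\widehat\Delta$ by (3.1).
>
> **Step II:** Threshold $\mathcal T(\widehat\Delta)$ at $\lambda'$ to obtain $\widetilde\Delta$.
>
> **Output:** Reject a null hypothesis if $\widetilde\Delta$ violates it.

## 4. Theoretical Results

Throughout, $\kappa>1$ and $M>0$ are fixed, $n\to\infty$, $d\ge n$, and $\log d=o(n)$. The parameter space is

$$\mathcal G(s)=\big\{(\Theta_X,\Theta_Y):\ \kappa^{-1}I\preceq\Theta_X,\Theta_Y\preceq\kappa I,\ \ \Theta_Y-\Theta_X\in\mathcal U(M,s)\big\}.$$

### 4.1 Error Bound and Asymptotic Normality

**Theorem 4.1.** *There are constants $C_1,C_2$ such that, with $\lambda=C_1(\delta+\sqrt{\bar s}\,\delta^2)$ and for all large $n$,*

$$\inf_{\mathcal G(s)}\mathbb P\big(\|\widehat\Delta^d-\Delta\|_{\max}\le C_2\rho\big)\ge1-C/d .$$

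From now on we use this $\lambda$, and $\lambda'=C_2\rho$.

**Theorem 4.2.** *Along any sequence of parameters in $\mathcal G(s)$ with $s\log^2d=o(n)$ and $(\|\Delta_{\bullet j}\|_0+\|\Delta_{\bullet l}\|_0)\log d=o(\sqrt n)$,*

$$\sqrt n\,(\widetilde\Delta^d_{jl}-\Delta_{jl})/\widehat\xi_{jl}\rightsquigarrow N(0,1).$$

Thus the condition that ZTL place on the total number of edges is needed only for the degrees of the two endpoints.

### 4.2 Validity of Algorithm 2

Let $\mathcal R_{\rm edge}$, $\mathcal R_{\rm node}$ and $\mathcal R_{\max}$ be the minimax risks of (1.1), (1.2) and (1.3). Each is the infimum over tests of the sum of the worst-case type I and type II errors in $\mathcal G(s)$. On the event of Theorem 4.1, the support of $\widetilde\Delta$ lies within that of $\Delta$ and includes every entry of magnitude above $2C_2\rho$. This gives the following.

**Corollary 4.3.** *If $\beta>2C_2\rho$, then Algorithm 2 has worst-case errors at most $C/d$ in all three problems, for every $k$.*

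### 4.3 Minimax Lower Bound

**Theorem 4.4.** *Fix $\eta\in(0,1/2]$. There is $c_*>0$, depending only on $\kappa,M,\eta$, with the following property. If $s\wedge d\ge n^{1+\eta}$, $0\le k\le n$, and*

$$0<\beta\le c_*\min\Big\{\frac1{k+1},\ n^{-\eta}\,\frac{s\sqrt{s\wedge d}}{n^2}\Big\},\tag{4.1}$$

*then $\mathcal R_{\rm edge}\to1$ and $\mathcal R_{\rm node}\to1$. If also $k\ge s/n$, then $\mathcal R_{\max}\to1$.*

The first term in (4.1) is unavoidable, because the hub alternatives are empty when $\beta>M/(k+1)$. The theorem holds for every $\kappa>1$, so poor conditioning plays no part in it.

The second term can be read informally as a product. In a dense network, $\bar s$ strong changes conceal any other change smaller than $\sqrt{\bar s}/n$. We place about $s$ such concealed edges on slightly more than $n$ nodes. This cloud has degree about $s/n$, so its spectral norm can reach $(s/n)\sqrt{\bar s}/n$. The proof arranges for it to offset one edge of that size at the hub.

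**Corollary 4.5.** *Let $k$ be fixed, $s=\lceil n^a\rceil$ and $d=\lceil n^b\rceil$, with $a>0$ and $b>1$. Put*

$$\chi=\max\big\{-\tfrac12,\ a+\tfrac12(a\wedge b)-2\big\}.$$

*For $\beta=n^x$ with $x<0$, both $\mathcal R_{\rm edge}$ and $\mathcal R_{\rm node}$ tend to $0$ if $x>\chi$, and to $1$ if $x<\chi$. For a sufficiently small constant $\beta$, they tend to $0$ if $\chi<0$, and to $1$ if $\chi>0$.*

The threshold for identifying a hub is therefore $s=\max\{n^{4/3},\,n^2/\sqrt d\}$.

When $k=0$, nodes 1 and 2 have degree at most one in our construction. Hence honest confidence intervals of length $O(n^{-1/2})$ do not exist once $s\wedge d\ge n^{1+\eta}$, even for such nodes. The exponent in the sparsity condition of Theorem 4.2 cannot be improved.

## 5. Discussion

We have determined, on the polynomial scale, how many changes between two dense networks are compatible with identifying a hub. The number exceeds the sample size, and the obstruction comes from edges that need not touch the node under test.

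Three limitations remain. First, our bounds differ by an arbitrarily small power of $n$, and we have not found the exact logarithmic factors. Second, the concealing cloud has degree about $s/n$, so it violates the global null in (1.3) when $k$ is much smaller. For such $k$, it may be easier to show that some hub exists than to decide whether a given node is one. Third, our tuning parameters depend on $\kappa$, $M$ and $s$. We have not studied data-driven tuning or numerical performance.

## Supplementary Material

Auxiliary symbols are local to each section. We use standard inequalities of Bernstein, Chernoff and Chevet, and Gaussian concentration (see, e.g., Vershynin, 2018).

### S1. Proofs of Theorems 4.1 and 4.2

Here "with high probability" means with probability at least $1-C/d$. Let $E=\widehat\Sigma_X-\Sigma_X$ and $F=\widehat\Sigma_Y-\Sigma_Y$. For fixed $x,y$, Bernstein's inequality gives

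$$|x^TEy|\le C\delta\|x\|_2\|y\|_2\tag{S.1}$$

with probability at least $1-2d^{-4}$, and likewise for $F$. Since $\Delta$ has at most $\bar s$ nonzero columns, $\|\Delta\|_{1,1}\le M\bar s$ and $\|\Delta\|_F^2\le M^2\bar s$. Put $h=\delta+\sqrt{\bar s}\,\delta^2$.

**Lemma S.1.** *We have $\|u_j\|_2\le\kappa$. With high probability, $\|\Sigma_Xu_j-e_j\|_\infty$ and $\|\widehat\Sigma_Xu_j-e_j\|_\infty$ are at most $C\delta$ for all $j$. The same holds for the $v_l$ in the second population.*

*Proof.* The norm bound is immediate. Let $g_i=S_i-S_{i-1}$. Given the past, the coordinates of $g_i$ have bounded sub-exponential norms, and

$$p_i^T\mathbb E(g_i\mid\text{past})=p_i^T(\Sigma_Xw_i-e_j)\le-\|p_i\|_2-p_{ij}\le0 .$$

Let $\Psi_i=\sum_l\cosh(\delta S_{il})$. The inequality $\cosh(a+x)\le\cosh a+x\sinh a+x^2e^{|x|}\cosh a$ gives $\mathbb E\Psi_i\le(1+C\delta^2)\mathbb E\Psi_{i-1}$. Hence $\mathbb E\Psi_n\le d^{1+C}$. By Markov's inequality, $\|S_n\|_\infty\le Cn\delta$ with probability at least $1-d^{-2}$.

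Each coordinate of $S_n-n(\Sigma_Xu_j-e_j)$ is a sum of conditionally sub-exponential martingale differences. It is therefore at most $Cn\delta$ in magnitude with probability at least $1-2d^{-4}$. A union bound proves the claim for $\Sigma_X$. The claim for $\widehat\Sigma_X$ follows from (S.1), as $u_j$ is independent of $\mathcal D_1$. ∎

**Lemma S.2.** *With high probability, for all pairs $(u,v)=(e_j,e_l)$ and $(u,v)=(u_j,v_l)$,*

$$|u^TE\Delta Fv|\le C\sqrt{\bar s}\,\delta^2\qquad\text{and}\qquad|u^TR(\Delta)v|\le Ch .$$

*Proof.* Condition on $\mathcal D_2$. Applying (S.1) to each row of $\Delta$ gives $\|\Delta Fv\|_2\le C\delta\|\Delta\|_F$. Since $E$ is independent of $F$, a second application gives the first bound. The second follows from (S.1) and the identity

$$R(\Delta)=-E\Theta_X\Sigma_Y+\Sigma_X\Theta_YF+E\Delta F.\tag{S.2}$$

∎

Let $\mathbb X,\mathbb Y$ be the $n\times d$ data matrices of $\mathcal D_1$, and define

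$$Q(D)=\langle D,\widehat\Sigma_XD\widehat\Sigma_Y\rangle=n^{-2}\|\mathbb XD\mathbb Y^T\|_F^2 .$$

The next lemma remains useful when $s>n$. The principle that a two-sided sketch supplies $n^2$ measurements of a well-spread matrix appears in Dasarathy et al. (2015). The rounding step is Maurey's argument, as used by Oliveira (2016).

**Lemma S.3.** *Let $b=2M$. With high probability, every $D$ with $\|D\|_2\le b$ and $\|D\|_F^2\le b^2\bar s$ satisfies*

$$\|D\|_F^2\le C\{Q(D)+h\|D\|_{1,1}\}.$$

*Proof.* Write $B^{[t]}$ for the matrix $B$ with its singular values capped at $t$. This is the Frobenius projection onto a convex set, so $B\mapsto B^{[t]}$ is 1-Lipschitz. Let $\tau(B)=\|B^{[b]}\|_F^2/b^2$.

*Step 1: a fixed matrix.* Fix $B\ne0$ and put $\tau=\tau(B)$. We claim that

$$\mathbb P\{Q(B)<c\tau\}\le2\exp\{-cn(n\wedge\tau)\}.\tag{S.3}$$

Let $H=B^{[b]}\mathbb Y^T/b$ and $t=4\sqrt\kappa(\sqrt n+\sqrt\tau)$. Chevet's inequality gives $\mathbb E\|H\|_2\le t/4$, so $\|H\|_2\le t$ with probability at least $3/4$. By Chebyshev's inequality, $\|H\|_F^2\ge n\tau/(2\kappa)$ with probability at least $1-8/n$. Thus $\|H^{[t]}\|_F^2$ has median at least $n\tau/(2\kappa)$.

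Now $\|H^{[t]}\|_F$ is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian matrix. Hence $\|H^{[t]}\|_F^2\ge n\tau/(8\kappa)$, except with probability $e^{-cn\tau}$.

Given such a $\mathbb Y$, the rows of $\mathbb XB\mathbb Y^T$ are independent centered Gaussian vectors with covariance at least $b^2H^TH/\kappa$. So $n^2Q(B)$ stochastically dominates $(b^2/\kappa)\sum_ia_i\chi^2_{n,i}$. Here $a_i\le t^2$ are the squared singular values of $H^{[t]}$, and the chi-squared variables are independent.

For nonnegative weights $w_i$ and independent standard normal $g_i$, Lemma 1 of Laurent and Massart (2000) states that $\mathbb P\{\sum w_i(g_i^2-1)\le-2\|w\|_2\sqrt x\}\le e^{-x}$. Our sum therefore falls below half its mean with probability at most $\exp\{-n\sum_ia_i/(16t^2)\}$. This proves (S.3).

*Step 2: a grid.* For each integer $r\ge1$, at most $(2d^2)^r$ matrices $B$ with entries in $h\mathbb Z$ have $\|B\|_{1,1}=hr$. Call such a matrix admissible if $C_3h^2r\le\tau(B)\wedge\bar s$. Since $nh^2\ge\log d$ and $n^2h^2\ge\bar s\log d$, admissibility implies $n\{n\wedge\tau(B)\}\ge C_3r\log d$.

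For large $C_3$, a union bound shows that, with high probability, $Q(B)\ge c\tau(B)$ for all admissible $B$. We may also assume that the diagonal entries of $\widehat\Sigma_X$ and $\widehat\Sigma_Y$ are at most $2\kappa$.

*Step 3: rounding.* It suffices to consider $D$ with $\|D\|_F^2>C_4h\|D\|_{1,1}$, where $C_4=16\max(1,b^2C_3)$. Round the entries of $D$ independently and without bias to adjacent points of $h\mathbb Z$. The $(j,l)$ entry of the result $B$ has variance at most $h|D_{jl}|$. Thus, over the rounding,

$$\mathbb E\|B\|_{1,1}=\|D\|_{1,1},\quad \mathbb E\|B-D\|_F^2\le h\|D\|_{1,1},\quad \mathbb EQ(B)\le Q(D)+4\kappa^2h\|D\|_{1,1}.$$

By Markov's inequality, some realization is within four times all three bounds. For it, $\|B^{[b]}-D\|_F\le\|B-D\|_F\le\|D\|_F/2$. Hence $\tau(B)\wedge\bar s\ge\|D\|_F^2/(4b^2)$. Also $h\|B\|_{1,1}\le4\|D\|_F^2/C_4$, so $B$ is admissible. It follows that

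$$c\|D\|_F^2\le Q(B)\le4Q(D)+16\kappa^2h\|D\|_{1,1}.$$

∎

**Proof of Theorem 4.1.** Work on the events of the three lemmas. For large $C_1$, the matrix $\Delta$ is feasible in (3.1), so $\|\widehat\Delta\|_{1,1}\le\|\Delta\|_{1,1}$. The symmetric matrix $D=\widehat\Delta-\Delta$ therefore satisfies

$$\|D\|_2\le\|D\|_1\le2M,\qquad\|D\|_F^2\le2M\|D\|_{1,1}\le4M^2\bar s,\qquad\|D\|_{1,1}\le2\sqrt s\|D\|_F .$$

The last bound holds because at least half of the $\ell_1$-mass of $D$ lies on the support of $\Delta$. Moreover, $Q(D)=\langle D,R(\widehat\Delta)-R(\Delta)\rangle\le2\lambda\|D\|_{1,1}$. Lemma S.3 now yields $\|D\|_{1,1}\le Csh$.

For any matrix $A$, write $D_A=A-\Delta$. Then

$$\mathcal T(A)_{jl}-\Delta_{jl}+u_j^TR(\Delta)v_l=e_j^TD_Ae_l-(\widehat\Sigma_Xu_j)^TD_A(\widehat\Sigma_Yv_l).$$

By Lemma S.1,

$$\big|\mathcal T(A)_{jl}-\Delta_{jl}+u_j^TR(\Delta)v_l\big|\le C\delta\big\{\|(D_A)_{j\bullet}\|_1+\|(D_A)_{\bullet l}\|_1\big\}+C\delta^2\|D_A\|_{1,1}.\tag{S.4}$$

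Taking $A=\widehat\Delta$ and using Lemma S.2 gives $\|\widehat\Delta^d-\Delta\|_{\max}\le Ch(1+s\delta^2)$. If $s\delta^2\le1$, this is at most $C\delta$. Otherwise $\bar s\delta^2\ge1$, because $d\ge n$, and the bound is at most $Cs\sqrt{\bar s}\,\delta^4$. ∎

**Proof of Theorem 4.2.** Here $\rho\le2\delta$. With high probability, $\widetilde\Delta-\Delta$ vanishes off the support of $\Delta$ and has entries of magnitude at most $C\delta$. So the right side of (S.4) with $A=\widetilde\Delta$ is $o(n^{-1/2})$. Also $\sqrt{\bar s}\,\delta^2=o(n^{-1/2})$. With $u=u_j$ and $v=v_l$, identity (S.2) and Lemma S.2 give

$$\widetilde\Delta^d_{jl}-\Delta_{jl}=u^TE\Theta_X\Sigma_Yv-u^T\Sigma_X\Theta_YFv+o_P(n^{-1/2}).$$

Given $\mathcal D_2$, the leading term is an average of $n$ independent, identically distributed, centered variables. They have bounded third moments and variance

$$\xi^2=(u^T\Sigma_Xu)(v^T\Sigma_Y\Theta_X\Sigma_Yv)+(v^T\Sigma_Yv)(u^T\Sigma_X\Theta_Y\Sigma_Xu)+(u^T\Sigma_Xv)^2+(u^T\Sigma_Yv)^2 .$$

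Lemma S.1 implies $\|u\|_2,\|v\|_2\ge c$, so $\xi^2\ge c$ and the Berry–Esseen theorem applies.

It remains to estimate $\xi^2$. We have $\Sigma_Y\Theta_X\Sigma_Y=\Sigma_Y-\Sigma_Y\Delta\Sigma_Y$, and Lemma S.1 gives $v^T\Sigma_Y\Delta\Sigma_Yv=\Delta_{ll}+O(\delta+s\delta^2)$. Similarly, $u^T\Sigma_X\Theta_Y\Sigma_Xu=u^T\Sigma_Xu+\Delta_{jj}+o(1)$. By (S.1) and Theorem 4.1, $\widehat\xi_{jl}^2-\xi^2\to0$ in probability. ∎

### S2. Proofs of Theorem 4.4 and Corollary 4.5

We construct two priors, indexed by a sign $\sigma$, under which the data have asymptotically the same law.

#### S2.1 The priors

We may assume $s\le n^2$, since reducing $s$ to $n^2$ shrinks the class and leaves the minimum in (4.1) unchanged. Let $\theta\le1/6$ be a small constant depending on $\kappa$ and $M$. Set

$$\gamma=\eta/3,\quad L=\lceil4/\gamma\rceil,\quad N=\lceil n^{1+\gamma}\rceil,\quad P=LN,\quad q=\lfloor\bar s/8\rfloor,$$

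$$K=\frac s{8P},\qquad p=\frac KP,\qquad \varepsilon=\min\Big\{\frac{n^{-\gamma}\sqrt q}N,\ \frac{\theta^3}{8K}\Big\}.$$

The cloud will have $P$ nodes, degree at most $2K$, and weights at most $2\varepsilon$. We have $P=o(q)$, $q\le N^2$, $p\le1$, $K\ge cn^{2\gamma}$, and

$$K\varepsilon\ge c\min\{1,\ n^{-\eta}s\sqrt{\bar s}/n^2\}.\tag{S.5}$$

**Lemma S.4.** *There is $c_L\in(0,1]$ such that, for $|x|\le c_Lp\varepsilon$, there is a probability measure $\nu_x$ on $[-\varepsilon,\varepsilon]$ with $\nu_x(\{x\})\ge1-p$ whose first $L$ moments do not depend on $x$.*

*Proof.* Let $\phi_0,\dots,\phi_L$ be the Lagrange basis polynomials for the nodes $y_i=i\varepsilon/L$. Writing $[y]$ for the unit mass at $y$, put

$$\nu_x=(1-p)\Big([x]+\sum_i\{\phi_i(0)-\phi_i(x)\}[y_i]\Big)+\frac p{L+1}\sum_i[y_i].$$

By interpolation, the signed measure in parentheses integrates every polynomial of degree at most $L$ to its value at zero. So $\nu_x$ has mass one and the required moments. It has the required atom and is nonnegative when $|\phi_i(0)-\phi_i(x)|\le p/(L+1)$ for all $i$, which holds for small $c_L$. ∎

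Divide $\{1,\dots,P\}$ into $L$ blocks of size $N$. Let $z_\ell\in\mathbb R^P$ have independent uniform $\pm N^{-1/2}$ entries on block $\ell$, and zeros elsewhere. These vectors are orthonormal. Define

$$B_\sigma=\theta(\sigma z_1,\ z_L),\qquad\Lambda=I+\theta^2\sum_{\ell<L}(z_\ell+z_{\ell+1})(z_\ell+z_{\ell+1})^T,\qquad\Gamma_\sigma=B_\sigma^T\Lambda^{-1}B_\sigma .$$

In the basis $z_1,\dots,z_L$ of their span, $\Lambda$ is a fixed tridiagonal matrix. Hence the $2\times2$ matrix $\Gamma_\sigma$ does not depend on $z$. Its diagonal does not depend on $\sigma$, and its off-diagonal entry is $\sigma g_0$, where the cofactor formula gives

$$g_0=\theta^2(-\theta^2)^{L-1}/\det\Lambda\ne0 .$$

Put $t=\beta/(2|g_0|)$ and $A=t(1+t)^{-1}\Lambda^{-1}$. Then $|A_{ii}|\le t$, and $|A_{ij}|\le t/N$ for $i\ne j$. By (4.1) and (S.5), we can choose $c_*\le\theta$ so small that $Lt\le c_LK\varepsilon$. Equivalently, $t/N\le c_Lp\varepsilon$.

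Given $z$, let $T$ be a strictly upper triangular $P\times P$ matrix with independent entries $T_{ij}\sim\nu_{A_{ij}}$. Independently, let $O$ be uniform among $P\times q$ matrices with orthonormal rows. Put

$$G=(\theta O,\ \theta^{-2}TO),\qquad S=\begin{pmatrix}I_q&\theta I_q\\ \theta I_q&I_q\end{pmatrix}.$$

Each observation consists of blocks $H\in\mathbb R^2$, $W\in\mathbb R^k$, $U\in\mathbb R^P$ and $Z\in\mathbb R^{2q}$, padded to dimension $d$ with independent standard normal variables. The coordinates of $H$ are nodes 1 and 2. The blocks are generated in order from the following conditional laws, where $\mathbf 1$ is the vector of ones.

| Block | Population $X$ | Population $Y$ |
|---|---|---|
| $H$ | $N(0,I)$ | $N(0,(I-t\Gamma_{-1})^{-1})$ |
| $W$ | $N(\beta H_1\mathbf 1/2,\ I)$ | $N(-\beta H_1\mathbf 1/2,\ I)$ |
| $U$ | $N(B_\sigma H,\ \Lambda)$ | $N((1+t)B_\sigma H,\ (1+t)\Lambda)$ |
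| $Z$ | $N(G^TU,\ I)$ | $N(SG^TU,\ S)$ |

Expand the two log-densities. The $(H,U)$ and $(U,Z)$ terms agree, and $G(S-I)G^T=T+T^T$. So, up to symmetry, the only nonzero parts of $\Delta$ are

$$\Delta_{12}=(1+\sigma)tg_0,\qquad\Delta_{H_1W}=\beta\mathbf 1^T,\qquad\Delta_{UU}=T+T^T-A,\qquad\Delta_{ZZ}=S^{-1}-I .$$

If $\sigma=-1$, then $\Delta_{12}=0$ and column 1 has exactly $k$ nonzero entries. If $\sigma=1$, then $|\Delta_{12}|=\beta$ and $\deg_\beta(1)=k+1$.

Let $\mathcal A$ be the event that every index belongs to at most $2K$ pairs $i<j$ with $T_{ij}\ne A_{ij}$. Chernoff's inequality gives $\mathbb P(\mathcal A^c)\le Pe^{-K/3}\to0$. On $\mathcal A$, for large $n$:

- The number of nonzero entries of $\Delta$ is at most $2+2k+P(2K+1)+4q\le s$.
- The column norms satisfy $\|\Delta\|_1\le\max\{(k+1)\beta,\ t+4K\varepsilon,\ 2\theta\}\le2\theta$.
- The rows and columns of $T$ have $\ell_1$-norm at most $Lt+2K\varepsilon\le\theta^3$, so $\|G\|_2\le2\theta$. Both precision matrices are then within an absolute multiple of $\theta$ of $I$ in spectral norm.
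- Every column of $\Delta$ other than the first has at most $2K+1\le s/n$ nonzero entries.

Thus, for small $\theta$, the parameters lie in $\mathcal G(s)$ on $\mathcal A$. The signs $\sigma=-1$ and $\sigma=1$ give the null and the alternative in (1.1) and (1.2), and also in (1.3) when $k\ge s/n$.

#### S2.2 The blocks $H$ and $U$ do not reveal the sign

Let $m=4n$, and let $\mathbb H,\mathbb U,\mathbb Z$ be the data matrices of these blocks, each with $m$ rows. The next lemma is a two-sample counterpart of the fact that explained variance cannot be estimated under an unknown covariance (Verzelen and Gassiat, 2018; see also Kong and Valiant, 2018). We need the entries of $z_\ell$ to be bounded, and give a direct proof.

We use two facts about a density $\pi\propto e^{-V}$ for which $V(x)-\|x\|_2^2/4$ is convex. Its marginals have the same property (Prékopa, 1973). Moreover, every law $\pi'$ can be coupled with $\pi$ so that the mean squared distance is at most $4\,\mathrm{KL}(\pi'\|\pi)$ (Otto and Villani, 2000).

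**Lemma S.5.** *After averaging over $z$, the total variation distance between the laws of $(\mathbb H,\mathbb U)$ under $\sigma=1$ and $\sigma=-1$ tends to zero.*

*Proof.* In the rows from population $Y$, multiply $H$ by $\sqrt{1+t}$ and divide $U$ by $\sqrt{1+t}$. Let $h_1,h_2$ be the columns of the rescaled $\mathbb H$. Their law does not depend on $\sigma$. We condition on them and may assume $\|h_1\|_2^2,\|h_2\|_2^2\le4m$.

Restrict each $z_\ell$ to its block. The $m\times N$ blocks of the rescaled $\mathbb U$ can be written as

$$U_\ell=f_\ell z_\ell^T+\Xi_\ell,\qquad f_\ell=\theta(\omega_{\ell-1}+\omega_\ell),\qquad\omega_0=\sigma h_1,\quad\omega_L=h_2,$$

where $\omega_1,\dots,\omega_{L-1}$ and the $\Xi_\ell$ have independent standard normal entries.

*Step 1: one block.* Let $\mathbb K_f$ be the law of $fz_\ell^T+\Xi_\ell$ for fixed $f$. Convexity gives $\mathrm{KL}(\mathbb K_f\|\mathbb K_{f'})\le\|f-f'\|_2^2/2$. We claim that, if $\|f\|_2^2,\|f'\|_2^2\le m$, then

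$$\mathrm{KL}(\mathbb K_f\|\mathbb K_{f'})\le C(m/N)\|f-f'\|_2^2.\tag{S.6}$$

Put $x=f/\sqrt N$ and $y=f'/\sqrt N$. Under $\mathbb K_f$, the $N$ columns are independent with density $\psi_x=e^{-\|x\|_2^2/2}\cosh\langle x,\cdot\rangle$ relative to $N(0,I_m)$. Under $N(0,I_m)$ we have $\mathbb E\psi_x\psi_y=\cosh\langle x,y\rangle$, and $\psi_y\ge e^{-1/2}$. So the divergence for one column is at most

$$\mathbb E\frac{(\psi_x-\psi_y)^2}{\psi_y}\le e^{1/2}\sum_{i\ge1}\frac{\|x^{\otimes2i}-y^{\otimes2i}\|_2^2}{(2i)!}\le C\frac mN\|x-y\|_2^2 .$$

The last step uses $\|x^{\otimes2i}-y^{\otimes2i}\|_2\le2i(m/N)^{i-1/2}\|x-y\|_2$. Summing over columns proves (S.6).

*Step 2: the posterior.* Let $J_\ell$ be the divergence of the law of $(\omega_\ell,U_1,\dots,U_\ell)$ under $\sigma=1$ from its law under $\sigma=-1$. The convexity bound gives $J_1\le m$.

Fix $1\le\ell<L$. Negating $\omega_0,\dots,\omega_\ell$ and $z_1,\dots,z_\ell$ shows that $(U_1,\dots,U_\ell)$ has the same law under both signs. Hence $J_\ell=\mathbb E\,\mathrm{KL}(\pi^+\|\pi^-)$, where $\pi^\pm$ are the posterior laws of $\omega_\ell$ given these blocks.

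Up to a constant, the negative log-posterior of $(\omega_1,\dots,\omega_\ell)$ is

$$\sum_{i\le\ell}\Big\{\tfrac12\|\omega_i\|_2^2+\tfrac12\|f_i\|_2^2-\sum_{j\le N}\log\cosh\big(f_i^T(U_i)_{\bullet j}/\sqrt N\big)\Big\}.$$

Let $\mathcal E=\{\max_{i\le\ell}\|U_i\|_2\le2\sqrt N\}$. Since $m=o(N)$, we have $\mathbb P(\mathcal E^c)\le e^{-cm}$. On $\mathcal E$, the Hessian in $f_i$ of the inner sum is at most $U_iU_i^T/N\preceq4I$. The linear part of the map $\omega\mapsto f$ has norm at most $2\theta$. So the Hessian of the whole expression is at least $(1-16\theta^2)I\succeq I/2$.

By the two facts above, on $\mathcal E$ there is a coupling $(\omega^+,\omega^-)$ of $\pi^+$ and $\pi^-$ with conditional mean squared distance at most $4\,\mathrm{KL}(\pi^+\|\pi^-)$. Choose it measurably, and use the independent coupling off $\mathcal E$. Unconditionally, each of $\omega^\pm$ is standard normal.

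*Step 3: contraction.* Put $f^\pm=\theta(\omega^\pm+\omega_{\ell+1})$. The vector $\omega_{\ell+1}$ is independent of the earlier variables and has the same law under both signs. The chain rule and joint convexity give

$$J_{\ell+1}\le\mathbb E\,\mathrm{KL}(\mathbb K_{f^+}\|\mathbb K_{f^-}).$$

Apply (S.6) on $\mathcal E\cap\{\|f^+\|_2^2,\|f^-\|_2^2\le m\}$. The complement has probability at most $e^{-cm}$, and there we use the convexity bound and the Cauchy–Schwarz inequality. This gives

$$J_{\ell+1}\le C(m/N)J_\ell+e^{-cm}.$$

Therefore $J_L\le Cn^{1-\gamma(L-1)}+o(1)\to0$, and Pinsker's inequality completes the proof. ∎

#### S2.3 A noisy copy of the coupling does not reveal $z$

Fix a constant $c_0>0$, put $\varsigma^2=c_0/N$, and define

$$\widetilde G=(O,\ TO)+\varsigma\,\Xi,$$

where $\Xi$ is an independent standard Gaussian matrix. Let $\mathbb Q$ be the law that $\widetilde G$ would have if the entries $T_{ij}$, $i<j$, were drawn independently from $\nu_0$. The next proof combines moment matching (as in Cai and Low, 2011) with an expansion along a hidden direction (as in Diakonikolas et al., 2017).

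**Lemma S.6.** *Uniformly in $z$, the conditional law of $\widetilde G$ given $z$ is within $o(1)$ of $\mathbb Q$ in total variation.*

*Proof.* We replace the laws $\nu_{A_{ij}}$ by $\nu_0$ one at a time. Consider the step for $(i,j)$. Reveal all other entries of $T$ and all rows of $O$ except the $j$th, which we call $o$. This can only increase the distance. Except with probability $e^{-K/3}$, the revealed entries of $T_{\bullet j}$ have $\ell_1$-norm at most $Lt+2K\varepsilon\le1$, and we assume this holds.

*Step 1: reduction to two vectors.* The row $o$ is uniform on the unit sphere of a known subspace of dimension $q'=q-P+1\ge q/2$. Subtract all known terms from $\widetilde G$ and project its rows onto this subspace. Apart from pure noise, what remains is a noisy copy of $o$, of each $T_{i'j}o$ with $i'\ne i$, and of $T_{ij}o$. By sufficiency, these reduce to

$$y=\mu o+w,\qquad x=(T_{ij}/\varsigma)\,o+w',\qquad\mu^2=\varsigma^{-2}\Big(1+\sum_{i'\ne i}T_{i'j}^2\Big)\le CN,$$

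where $w,w'$ are independent standard normal vectors in $\mathbb R^{q'}$. The law of $(o,y)$ does not involve $T_{ij}$.

*Step 2: posterior overlap.* Let $o,o'$ be independent draws from the posterior given $y$. We claim that

$$\big(\mathbb E|\langle o,o'\rangle|^r\big)^{1/r}\le CrN/q\qquad\text{for all }r\ge1.\tag{S.7}$$

By rotational symmetry, $o=\alpha y/\|y\|_2+\sqrt{1-\alpha^2}\,\zeta$, where, given $(y,\alpha)$, the vector $\zeta$ is uniform on the unit sphere orthogonal to $y$. The same holds for $o'$. Thus $|\langle o,o'\rangle|\le|\alpha\alpha'|+|\langle\zeta,\zeta'\rangle|$.

The second term has $L^r$-norm at most $C\sqrt{r/q}\le CrN/q$, since $q\le N^2$. For the first, $\alpha^2$ has the law of $(\mu+g)^2/\{(\mu+g)^2+\chi^2_{q'-1}\}$ with $g$ standard normal. Splitting on the event $\chi^2_{q'-1}\ge q'/4$ gives

$$\|\alpha\alpha'\|_{L^r}\le\|\alpha^2\|_{L^r}\le C(\mu^2+r)/q+e^{-cq/r}\le CrN/q .$$

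This proves (S.7).

*Step 3: moment matching.* Given $y$, the density of $x$ relative to $N(0,I_{q'})$ is an average of the functions $\exp(\tau\langle o,x\rangle-\tau^2/2)$, where $\tau=T_{ij}/\varsigma$. Two such functions have inner product $\exp(\tau\tau'\langle o,o'\rangle)$ in Gaussian $L^2$.

Let $b_r$ be the difference between the $r$th moments of $\tau$ under the two laws. Then $b_r=0$ for $r\le L$, and $|b_r|\le2(\varepsilon/\varsigma)^r$ always. Expanding the exponential, the squared $L^2$-distance between the two densities, averaged over $y$, equals

$$\sum_{r>L}\frac{b_r^2}{r!}\,\mathbb E\langle o,o'\rangle^r\le4\sum_{r>L}\Big(\frac{C\varepsilon^2N^2}q\Big)^r\le Cn^{-2\gamma L}.$$

Here we used (S.7), $r^r\le e^rr!$, and the definition of $\varepsilon$.

Each replacement therefore changes the law by at most $Cn^{-4}+e^{-K/3}$ in total variation. There are fewer than $P^2=O(n^3)$ replacements. ∎

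#### S2.4 Completion of the proofs

**Proof of Theorem 4.4.** Given $z$ and $\sigma$, the pair $(\mathbb H,\mathbb U)$ is independent of $\widetilde G$. By Lemma S.6, under either sign the law of $(\mathbb H,\mathbb U,\widetilde G)$ is within $o(1)$ of the product of the law of $(\mathbb H,\mathbb U)$ and $\mathbb Q$. By Lemma S.5, the two laws of this triple are within $o(1)$ of each other.

We now generate the full data from the triple without using $\sigma$. The block $W$ is drawn from its known conditional law given $H$, and the padding is independent noise.

Given $\mathbb U$ and the parameters, $\mathbb Z$ is Gaussian with a known covariance operator $\mathcal C\succeq I/2$. Its mean is $\mathcal L(O,TO)$, where the linear map $\mathcal L$ is determined by $\mathbb U$ and has norm at most $2\theta^{-2}\|\mathbb U\|_2$ with respect to Frobenius norms. With probability tending to one, $\|\mathbb U\|_2\le C\sqrt N$. Choose $c_0$ so small that $\varsigma^2\mathcal L\mathcal L^*\preceq I/2$ on this event.

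Add to $\mathcal L(\widetilde G)$ an independent centered Gaussian matrix with covariance $\mathcal C-\varsigma^2\mathcal L\mathcal L^*$. The result has exactly the conditional law of $\mathbb Z$.

Since randomization does not increase total variation, the two laws of the full data are within $o(1)$ of each other. Every test thus has a worst-case sum of errors at least $1-o(1)-2\mathbb P(\mathcal A^c)\to1$. ∎

**Proof of Corollary 4.5.** Since $\rho=n^{\chi+o(1)}$, convergence to zero follows from Corollary 4.3. If $a>1$, convergence to one follows from Theorem 4.4 with $\eta$ small enough.

If $a\le1$, then $\chi=-1/2$. Take node 1 standard normal, attach either $k$ or $k+1$ variables of the type $W$ above, and let all other coordinates be independent standard normal. Let node 2 be the additional variable. The two laws of the data have divergence $n\beta^2/2$, which tends to zero when $x<-1/2$. ∎
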